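# Exact Characterization of Generative Ambiguity Sets via Killed Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the generative ambiguity set of Distributionally Robust Optimization (DRO): the distributions that a diffusion model can output while its score-matching loss stays within a budget. The set is known to lie in an inclusive KL ball. We determine it exactly, up to weak closure, for the continuous-time sampler with score networks of unrestricted size in dimension $d\ge2$. For every horizon and loss weighting, the adversary can in effect delete samples at an explicit price and reinsert them anywhere for free. As a result the set is convex, the inner maximization has no duality gap, and under likelihood weighting its dual is built on the large-deviation functional of the exclusion process. Restricting the adversary to the last denoising steps does not keep its samples near the data. Under the noise-prediction loss, every positive budget admits every distribution. The dimension assumption is sharp: for $d=1$ the set can be non-convex, and it shrinks to the nominal distribution as the horizon vanishes.

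## 1 Introduction

DRO selects a decision $w$ that minimizes the largest expected loss $\mathbb E_Q[f(w,x)]$ over an ambiguity set of distributions $Q$. Wen and Yang (2026) proposed the Generative Ambiguity Set (GAS), which consists of the output laws of generative models with small reconstruction loss on the nominal distribution $P_0$. For diffusion models, this loss is the score-matching loss. They bound $D_{\rm KL}(P_0\|Q)$ on the set and solve the inner maximization by a Lagrangian method. To save computation, their implementation tunes only the last 15 of 500 denoising steps.

The KL bound describes the set only from the outside. We ask *which distributions the set actually contains, and whether it is convex*. Convexity matters because the guarantee of Wen and Yang concerns an average over $K$ generators, whereas the ambiguity set is made of single generators. The contents matter because one would expect an adversary confined to the last steps to make only small local changes.

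Both answers come from one feature of the constraint. The score error is averaged over the *nominal* noisy distributions, so a small region of space is cheap to control however many generated samples it holds. The adversary can gather samples into tiny balls and then move the balls. Gathering has a price, which we compute exactly. Moving is asymptotically free when $d\ge2$.

This paper makes four contributions. **(1)** For $d\ge2$, we characterize the closed GAS through killed diffusions and prove that it is convex (Theorem 1). This gives strong duality and the exact contamination level allowed by each loss weighting (Corollaries 1 and 2). **(2)** We derive an exact dual formula for the inner maximization (Theorem 2). **(3)** We identify the limiting set when only the last steps are tuned, with a closed-form worst-case risk (Theorem 3). **(4)** We prove that convexity and free transport both fail for $d=1$ (Theorem 4).

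## 2 Related Work

**Distributionally Robust Optimization.** Generative adversaries have been constrained by a KL budget (Michel et al., 2021), by a reconstruction loss (Wen and Yang, 2026), and by a Sinkhorn comparison (Zhang et al., 2026). We study the second construction. Van Parys et al. (2021) analyze the inclusive KL ball, whose worst case can place mass at the maximizer of the loss. We show that GAS shares this behavior at every horizon, and that it contains a contamination neighborhood in the sense of Huber (1964).

**Score Error and Sampling Error.** The KL bound is due to Song et al. (2021) and underlies convergence analyses such as Chen et al. (2023). The closest converse is by Dupuis et al. (2026, Section 3). They use a Schrödinger bridge to generate a prescribed law with loss close to its KL divergence, once the horizon is long. Our description is exact at every horizon and for every continuous weighting.

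Giapitzakis et al. (2026) give upper bounds for individual test statistics when the score error is bounded uniformly in time. We compute the exact worst case under an integrated budget. Khelifa et al. (2026) identify score errors that do not affect the output. Zhou (2026) constructs small errors that destroy the moments of the discretized sampler, while the continuous sampler stays close in total variation. Here the continuous sampler itself moves a constant fraction of its mass. The Wasserstein guarantees of Kwon et al. (2022) and Oko et al. (2023) assume one-sided Lipschitz or sup-norm bounds on the network, which our adversaries do not satisfy uniformly.

**Techniques.** The gathering step is a Doob $h$-transform, a classical tool in stochastic control (Dai Pra, 1991). A killing term produced by many small obstacles is familiar from homogenization (Cioranescu and Murat, 1982), although we use no result of that theory. Our one-dimensional estimate pairs two balance laws, in the spirit of compensated compactness (Tartar, 1979).

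## 3 Ambiguity Modeling with Diffusion Models

**Diffusion Sampler.** Throughout, $P_0=\hat P*\mathcal N(0,\sigma^2I)$ on $\mathbb R^d$, where $\hat P$ has compact support and $\sigma>0$ is arbitrary. This covers any smoothed empirical distribution. We use variance-exploding coordinates, to which the variance-preserving model reduces by rescaling space and time.

Let $T$ be the noise variance at which the adversary takes control. Time $t\in[0,T]$ runs in the direction of sampling. Let $\rho_t$ be the density of $P_0*\mathcal N(0,(T-t)I)$, and let $b=\nabla\log\rho_t$. The sampler with score $b+u$ is
$$dX_t=(b+u)(t,X_t)\,dt+dB_t,\qquad X_0\sim\rho_0, \tag{1}$$
where $B$ is a Brownian motion. A *control* $u$ is a bounded Borel vector field, and $Q^u$ is the law of $X_T$ in (1).

We write $\mathbb P$ and $\mathbb E$ for the path law and expectation when $u=0$, and set $W_t=X_t-X_0-\int_0^tb\,ds$. Under $\mathbb P$, the process $W$ is a Brownian motion, and $(X_{T-t})_t$ is a Brownian motion started from $P_0$. The density $\rho$ is smooth, positive and bounded. The drift $b$ is smooth with bounded spatial derivatives, so it grows at most linearly. The symbol $\iint$ denotes integration over $[0,T]\times\mathbb R^d$.

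**Generative Ambiguity Set.** For a continuous weight $\omega:[0,T]\to[0,\infty)$, define
$$J(u)=\tfrac12\iint\omega\,|u|^2\rho .$$
This is the denoising loss in excess of its minimum, with the difference taken at each noise level (Vincent, 2011). The likelihood weighting used by Wen and Yang is $\omega\equiv1$. For $\epsilon>0$, we study
$$\mathcal G_T(\epsilon)=\text{weak closure of }\{Q^u:J(u)\le\epsilon\}.$$
Taking the closure does not change the worst-case risk of a bounded continuous loss. With $\omega_*=\min\omega$, the bound of Song et al. and lower semicontinuity give
$$D_{\rm KL}(P_0\|Q)\le\epsilon/\omega_*\qquad\text{for all }Q\in\mathcal G_T(\epsilon). \tag{2}$$

**Challenges of Characterizing the Set.** The map $u\mapsto Q^u$ is nonlinear. The standard way to mix two diffusions is to average their drifts with weights proportional to their densities. That controls the energy under the marginals of the mixture, while $J$ measures it under $\rho$. Theorem 4 shows that no argument valid in all dimensions can prove convexity.

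## 4 Ambiguity Modeling based on Killed Diffusions

### 4.1 Probability Modeling with Killing

We enlarge the model by a bounded Borel killing rate $k(t,x)\ge0$, and put
$$Z^{u,k}=\int_0^Tu(t,X_t)\cdot dW_t-\int_0^T\big(\tfrac12|u|^2+k\big)(t,X_t)\,dt,\qquad J(u,k)=\iint\omega\big(\tfrac12|u|^2+k\big)\rho .$$
Let $\nu^{u,k}$ be the law of $X_T$ under $e^{Z^{u,k}}\mathbb P$. By Girsanov's theorem, it is the sub-probability law of the surviving samples of (1), and $\nu^{u,0}=Q^u$.

**Lemma 1.**

*(a) If $u_n\to u$ in $L^2(\rho)$ and $k_n\to k$ in $L^1(\rho)$, then $e^{Z^{u_n,k_n}}\to e^{Z^{u,k}}$ in $L^1(\mathbb P)$.*

*(b) Given $(u_1,k_1)$, $(u_2,k_2)$ and $\lambda\in[0,1]$, there is a pair $(u,k)$ with*
$$J(u,k)=\lambda J(u_1,k_1)+(1-\lambda)J(u_2,k_2),\qquad \nu^{u,k}\le\lambda\nu^{u_1,k_1}+(1-\lambda)\nu^{u_2,k_2}.$$

The proof is in Appendix B.1, and part (a) also holds for fields $u_n,u$ of linear growth. Hence every $L^2(\rho)$-dense family of such fields defines the same set $\mathcal G_T(\epsilon)$: shrink a feasible field slightly and then approximate it. Two examples are $C_c^\infty((0,T)\times\mathbb R^d)$ and the errors $s_\theta-b$ of ReLU score networks of unrestricted width (Hornik, 1991).

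### 4.2 Simulating Jumps with a Score Function

The sampler (1) cannot kill or jump. The next lemma shows that it can imitate a jump. For $0\le a\in C_c^\infty(\mathbb R^d)$ and a probability measure $R$, define the kernel
$$K_{a,R}(x,\cdot)=e^{-a(x)}\delta_x+(1-e^{-a(x)})R .$$

**Lemma 2.** *Let $d\ge2$ and $\tau\in(0,T]$. Let $u$ be a control that vanishes after time $\tau$, and let $q$ be the law of $X_\tau$ under it. There are controls $u_n$, vanishing after time $\tau$, under which the law of $X_\tau$ converges weakly to $qK_{a,R}$ and*
$$\limsup_nJ(u_n)\le J(u)+\omega(\tau)\int a\,\rho_\tau .$$

The price depends neither on the destination $R$ nor on the current law $q$. The construction, given in Appendix A, first gathers the jumping samples into balls of radius $r$. It then carries each ball to its destination in time $r$. This takes a drift of size about $1/r$ on a space-time volume of about $r^{d+1}$, so the transport costs $r^{d-1}$ up to logarithms.

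## 5 Analysis

We first characterize the set and its worst-case risk. We then examine short horizons and the role of the dimension.

**Theorem 1 (Characterization of GAS).** *Let $d\ge2$. For every $T$, $\omega$ and $\epsilon>0$, the set $\mathcal G_T(\epsilon)$ is the weak closure of*
$$\{Q\text{ a probability measure}:\ Q\ge\nu^{u,k}\text{ for some }(u,k)\text{ with }J(u,k)\le\epsilon\}.$$
*It is convex. More generally, for $\epsilon_1,\epsilon_2>0$ and $\lambda\in[0,1]$,*
$$\lambda\,\mathcal G_T(\epsilon_1)+(1-\lambda)\,\mathcal G_T(\epsilon_2)\subseteq\mathcal G_T\big(\lambda\epsilon_1+(1-\lambda)\epsilon_2\big). \tag{3}$$

The proof is in Appendix B.2. By (3), the mixture of $K$ generators analyzed by Wen and Yang is approximated arbitrarily well by one generator whose loss is at most their average loss. The following consequences are proved in Appendix B.3.

**Corollary 1 (Strong Duality).** *Let $d\ge2$ and $\epsilon>0$. For bounded continuous $f$,*
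$$\sup_{J(u)\le\epsilon}\mathbb E_{Q^u}f=\min_{\mu\ge0}\Big\{\mu\epsilon+\sup_u\big[\mathbb E_{Q^u}f-\mu J(u)\big]\Big\}.$$
*If $f(w,x)$ is bounded, continuous, and convex in $w$ on a compact convex set $\mathcal W\subset\mathbb R^p$, then*
$$\min_{w\in\mathcal W}\ \sup_{J(u)\le\epsilon}\mathbb E_{Q^u}f(w,x)=\sup_{J(u)\le\epsilon}\ \min_{w\in\mathcal W}\mathbb E_{Q^u}f(w,x).$$

**Corollary 2 (Exact Contamination Level).** *Let $d\ge2$, $\epsilon>0$ and $\alpha\in[0,1]$. The set $\mathcal G_T(\epsilon)$ contains $(1-\alpha)P_0+\alpha R$ for every probability measure $R$ if and only if*
$$\alpha\le1-e^{-\epsilon/\omega_*}.$$
*For $\omega_*=0$ the right side is read as $1$, so $\mathcal G_T(\epsilon)$ is the set of all probability measures.*

Thus (2) is attained for every $T$ and every $P_0$ in our class, even a Gaussian. Consider the noise-prediction loss of Ho et al. (2020), with noise variances drawn from a continuous density $\pi$ on $[0,T]$. Its weight is proportional to $(T-t)\pi(T-t)$, so $\omega_*=0$. An arbitrarily small excess value of this loss therefore says nothing about the output, unless the network is constrained or the sampler is stopped early.

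**Dual of the inner maximization.** Let $\mathcal A=\partial_t+b\cdot\nabla+\frac12\Delta$. Consider a Borel function $\psi:[0,T]\times\mathbb R^d\to[0,1]$ and a vector field $m\in L^1(\rho)$. We call $(\psi,m)$ *admissible* if
$$\int\psi_T\varphi_T\rho_T-\int\psi_0\varphi_0\rho_0=\iint(\psi\,\mathcal A\varphi+m\cdot\nabla\varphi)\rho \tag{4}$$
for all $\varphi\in C^{1,2}$ with $\varphi,\nabla\varphi,\nabla^2\varphi$ bounded and $\partial_t\varphi$ of linear growth. This is the weak Fokker–Planck equation for $\psi\rho$ with the additional flux $m\rho$. With the conventions $0\log0=0$, $0/0=0$ and $c/0=\infty$ for $c>0$, put
$$\mathcal D_g(\psi,m)=\int\psi_T(\log g)\,\rho_T+\int\psi_0(1-\log\psi_0)\,\rho_0-\iint\frac{|m|^2}{2\psi(1-\psi)}\,\rho .$$

**Theorem 2 (Exact Dual Formula).** *Let $d\ge2$, $\omega\equiv1$ and $\mu>0$. Let $f$ be bounded and continuous, $\bar f=\sup f$ and $g=(\bar f-f)/\mu$. Then*
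$$\sup_u\big[\mathbb E_{Q^u}f-\mu J(u)\big]=\bar f-\mu\max_{(\psi,m)\ \rm admissible}\mathcal D_g(\psi,m).$$

The proof is in Appendix B.4. The left side is the Lagrangian problem that Wen and Yang solve by policy optimization. The right side maximizes a concave functional under linear constraints, and every admissible pair certifies an upper bound on the worst-case risk. The last term of $\mathcal D_g$, with mobility $\psi(1-\psi)$, is a weighted form of the rate functional of the symmetric exclusion process (Kipnis et al., 1989). The exclusion constraint $\psi\le1$ is dual to the killing rate.

**Impact of tuning only the last steps.** Let $\omega\equiv1$. The sets $\mathcal G_T(\epsilon)$ increase with $T$, since the adversary may wait before acting. Define
$$\mathcal B(\epsilon)=\{Q:\ Q\ge hP_0\text{ for some }0\le h\le1\text{ with }\mathbb E_{P_0}\log(1/h)\le\epsilon\}.$$
Equivalently, $P_0\ll Q$ and $\mathbb E_{P_0}\log_+(dP_0/dQ)\le\epsilon$. This is the inclusive KL constraint with the negative part of the log-ratio removed.

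**Theorem 3 (Short-Horizon Limit).** *Let $d\ge2$, $\omega\equiv1$ and $\epsilon>0$. Then $\bigcap_{T>0}\mathcal G_T(\epsilon)=\mathcal B(\epsilon)$. For non-constant bounded continuous $f$,*
$$\lim_{T\downarrow0}\ \sup_{Q\in\mathcal G_T(\epsilon)}\mathbb E_Qf=\mathbb E_{P_0}\max\{f,\bar f-c\},$$
*where $c>0$ is the unique solution of $\mathbb E_{P_0}\log_+\big((\bar f-f)/c\big)=\epsilon$.*

The proof is in Appendix B.5. The limit does not involve the metric of $\mathbb R^d$, so tuning only the last steps places no bound on how far samples move.

**Impact of the dimension.** On the line, transport is no longer free. Write $F_Q$ for the distribution function of $Q$.

**Theorem 4 (Dimension One).** *Let $d=1$ and $\omega\equiv1$.*

*(a) For each bounded interval $I$ there is $C=C(P_0,I)$ such that, for all $T\le\frac12$, $\epsilon>0$ and $Q\in\mathcal G_T(\epsilon)$,*
$$\mathrm{Leb}\{x\in I:|F_Q(x)-F_{P_0}(x)|\ge T^{1/4}\}\le\frac{C(1+\epsilon)}{\log(1/T)} .$$
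*In particular, $\bigcap_{T>0}\mathcal G_T(\epsilon)=\{P_0\}$.*

*(b) For every sufficiently small $T$, there is $\epsilon>0$ such that $\mathcal G_T(\epsilon)$ is not convex.*

The proof is in Appendix B.6. It shows that moving mass across an interval costs a constant times its length times $\log(1/T)$, almost regardless of how much mass is moved. Moving a little mass across many intervals is therefore much more expensive than moving all of it across one.

## 6 Conclusion

In dimension at least two, the diffusion-based GAS is a convex set described by drift and killing. This description gives strong duality, an exact dual problem, and explicit answers for short horizons and for contamination under general weightings. The results concern the continuous-time sampler with exact initialization and unrestricted networks. They make no claim about a fixed architecture, a fixed number of steps, or the adversaries that training actually finds.

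**Future Directions.** It remains to determine how many parameters and denoising steps are needed to approach $\mathcal G_T(\epsilon)$. Our construction uses very large scores, so it would also be useful to characterize the set under an added sup-norm bound.

**Broader Impacts.** A reconstruction-loss budget alone does not keep adversarial samples realistic. Applications that need realism should enforce it through the architecture or through a separate constraint.

## References

- J.-P. Aubin and I. Ekeland. *Applied Nonlinear Analysis*. Wiley, 1984.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. Collège de France Seminar, 1982.
- P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. *Appl. Math. Optim.*, 1991.
- B. Dupuis, T. Farghly, M. Haddouche, A. Durmus and U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.
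- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
- N. Khelifa, R. Turner and R. Venkataramanan. Diffusion models observe only gradients. arXiv:2606.06179, 2026.
- C. Kipnis, S. Olla and S. Varadhan. Hydrodynamics and large deviation for simple exclusion processes. *Comm. Pure Appl. Math.*, 1989.
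- D. Kwon, Y. Fan and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. NeurIPS, 2022.
- C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- P. Michel, T. Hashimoto and G. Neubig. Modeling the second player in distributionally robust optimization. ICLR, 2021.
- K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.
- L. Tartar. Compensated compactness and applications to partial differential equations. Heriot-Watt Symposium IV, 1979.
- B. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 2021.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
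- J. Wen and J. Yang. Distributionally robust optimization via generative ambiguity modeling. ICLR, 2026. arXiv:2602.08976.
- Z. Zhang, J. Y.-M. Li and Z. Jin. Generative distributionally robust optimization. arXiv:2607.24983, 2026.
- Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.

## A Details of the Jump Construction

We use the following standard form of the Feynman–Kac formula. Let $u,k$ be smooth and compactly supported, and let $g$ be smooth and constant outside a compact set. Then the expected terminal value of $g$ for the killed sampler started at $(t,x)$ is a $C^{1,2}$ solution $V$ of $(\mathcal A+u\cdot\nabla-k)V=0$. The functions $V,\nabla V,\nabla^2V$ are bounded, because $b+u$ has bounded spatial derivatives.

### A.1 Moving Traps

Call finitely many pairs $(x_j,y_j)$ *non-colliding* if the points $(1-\lambda)x_j+\lambda y_j$ are distinct for each $\lambda\in[0,1]$. For $d\ge2$, an arbitrarily small perturbation achieves this, by making $x_i-x_j$ and $y_i-y_j$ linearly independent for all $i\ne j$.

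**Lemma 3.** *Fix $s<T$ and non-colliding pairs $(x_j,y_j)$. For small $r>0$ there is a control $v_r$, supported in the time interval $[s,s+r]$, with*
$$\iint|v_r|^2\rho=O\big(r^{d-1}\log^2(1/r)\big).$$
*Under $v_r$, a sample that is in $B(x_j,r)$ at time $s$ lies in $B(y_j,2r)$ at time $s+r$ with probability $1-O(r\log(1/r))$, uniformly in its starting point.*

*Proof.* Put $\gamma_j(t)=x_j+(t-s)(y_j-x_j)/r$ and $\kappa=r^{-2}\log(1/r)$. For small $r$, the balls $B(\gamma_j(t),2r)$ are disjoint at each $t\in[s,s+r]$. On the $j$-th ball set
$$v_r(t,x)=\dot\gamma_j-\kappa\,(x-\gamma_j(t))-b(t,x),$$
and set $v_r=0$ elsewhere. Then $|v_r|=O(r^{-1}\log(1/r))$ on a set of volume $O(r^{d+1})$, which gives the first claim.

Until the sample leaves its ball, $\xi=X-\gamma_j$ solves $d\xi=-\kappa\xi\,dt+dB$. The generator of $\xi$ maps $\Phi=e^{\kappa|\xi|^2/2}$ to
$$\tfrac\kappa2(d-\kappa|\xi|^2)\Phi\le\tfrac{\kappa d}2e^{d/2}.$$
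Initially $\Phi\le r^{-1/2}$, and at the exit time $\Phi=r^{-2}$. By optional stopping, the probability of exit by time $s+r$ is at most
$$r^2\big(r^{-1/2}+\tfrac{\kappa d}{2}e^{d/2}r\big)=O(r\log(1/r)).\qquad\square$$

### A.2 Proof of Lemma 2

Fix $\delta\in(0,\tau/2)$, and put $s_0=\tau-2\delta$ and $s=\tau-\delta$. Let $\Lambda=\sum_jc_j\delta_{(x_j,y_j)}$ be a finite positive measure carried by finitely many non-colliding pairs. Such measures can be chosen to converge weakly to
$$\Lambda_*(dz,dy)=(1-e^{-a(z)})\,dz\,R(dy).$$
For small $r<\delta$, the new control equals $u$ before $s_0$, a gathering field on $[s_0,s)$, the field $v_r$ on $[s,s+r]$, and zero afterwards. We let $r\to0$, then $\Lambda\to\Lambda_*$, and then $\delta\to0$.

**Gathering.** Let $\phi_r$ be a smooth probability density supported in $B(0,r)$. Put
$$H=e^{-a}+\sum_jc_j\phi_r(\cdot-x_j),\qquad h(t,x)=\mathbb E[H(X_s)\mid X_t=x].$$
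The gathering field is $v=\nabla\log h$. It is bounded, since $h\ge e^{-\sup a}$. As $\mathcal Ah=0$, Itô's formula gives
$$\int_{s_0}^sv\cdot dW-\tfrac12\int_{s_0}^s|v|^2dt=\log H(X_s)-\log h(s_0,X_{s_0}). \tag{5}$$

**The loss.** Take expectations in (5), and use Jensen's inequality and $H\ge e^{-a}$:
$$\tfrac12\int_{s_0}^s\!\!\int|v|^2\rho=\mathbb E\log h(s_0,X_{s_0})-\mathbb E\log H(X_s)\le\log\int H\rho_s+\int a\rho_s .$$
In the first two limits, $\int H\rho_s\to1$. The loss of $v_r$ vanishes in the first limit, because $d\ge2$. By continuity of $\omega$ and $\rho$, the iterated upper limit of the total loss is at most $J(u)+\omega(\tau)\int a\rho_\tau$.

**The law.** Under $\mathbb P$, the density of $X_s$ given $X_{s_0}=x$ is
$$\pi_x(z)=\rho_s(z)\,\mathcal N(x;z,\delta I)/\rho_{s_0}(x).$$
It is continuous in $z$ and satisfies $\pi_x\le C_x\rho_s$. By (5), the corresponding density under the new control is $\pi_xH/\int\pi_xH$.

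Fix a bounded continuous $\varphi$, and put $S_t(z)=\mathbb E[\varphi(X_\tau)\mid X_t=z]$. This function is bounded and jointly continuous on $[0,\tau]\times\mathbb R^d$. We follow the two parts of $\pi_xH$ from time $s$ to time $\tau$.

- The part $\pi_xe^{-a}$ is at most $C_x\rho_s$. The field $v_r$ changes its contribution to the mean of $\varphi(X_\tau)$ by at most $C_x\|\varphi\|_\infty\mathbb E|e^{Z^{v_r,0}}-1|$. This tends to zero by Lemma 1(a).
- The $j$-th bump has mass tending to $c_j\pi_x(x_j)$. By Lemma 3, all but a vanishing fraction of it is within $2r$ of $y_j$ at time $s+r$.

Hence, as $r\to0$, the mean of $\varphi(X_\tau)$ given $X_{s_0}=x$ tends to
$$\frac{\int\pi_xe^{-a}S_s\,dz+\int\pi_x(z)S_s(y)\,\Lambda(dz,dy)}{\int\pi_xe^{-a}\,dz+\int\pi_x(z)\,\Lambda(dz,dy)} .$$
As $\Lambda\to\Lambda_*$, this tends to $\int\pi_x\,K_{a,R}S_s\,dz$. By bounded convergence in $x$, the unconditional mean tends to the mean of $(K_{a,R}S_s)(X_s)$ under the control $u\mathbf 1_{t<s_0}$.

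Finally let $\delta\to0$. The path law under $u\mathbf 1_{t<s_0}$ converges in total variation to the path law under $u$, by Lemma 1(a). Also $(K_{a,R}S_s)(X_s)\to(K_{a,R}\varphi)(X_\tau)$ boundedly along every path. So the iterated weak limit of the law of $X_\tau$ is $qK_{a,R}$. Weak convergence is metrizable, and a diagonal sequence completes the proof. $\square$

## B Theorem Proofs

### B.1 Proof of Lemma 1

(a) By Itô's isometry, $Z^{u_n,0}\to Z^{u,0}$ in $L^1(\mathbb P)$. The exponentials have mean one. This also holds for fields of linear growth, by Beneš's criterion (Karatzas and Shreve, 1991, Corollary 3.5.16) applied to $b$ and $b+u$ conditionally on $X_0$. Scheffé's lemma gives convergence of the exponentials in $L^1$. The remaining factors $e^{-\int k_n dt}$ lie in $[0,1]$ and converge in probability.

(b) Take
$$u=\lambda u_1+(1-\lambda)u_2,\qquad k=\lambda k_1+(1-\lambda)k_2+\tfrac12\lambda(1-\lambda)|u_1-u_2|^2 .$$
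Then $\frac12|u|^2+k=\lambda(\frac12|u_1|^2+k_1)+(1-\lambda)(\frac12|u_2|^2+k_2)$. This gives the identity for $J$, and also
$$Z^{u,k}=\lambda Z^{u_1,k_1}+(1-\lambda)Z^{u_2,k_2}. \tag{6}$$
Convexity of the exponential gives the inequality. $\square$

### B.2 Proof of Theorem 1

One inclusion follows by taking $k=0$. For the other, write $Q=\nu+(1-|\nu|)R$, where $\nu=\nu^{u,k}$, $J(u,k)\le\epsilon$, $|\nu|$ is the total mass, and $R$ is a probability measure. Since $\mathcal G_T(\epsilon)$ is closed, Lemma 1(a) lets us assume that $J(u,k)<\epsilon$ and $u,k\in C_c^\infty((0,T)\times\mathbb R^d)$.

**Step 1: finitely many jumps.** Let $t_j=jT/N$. Consider the process that follows (1) and applies a kernel $K_{a_j,R_j}$ at time $t_j$, for $1\le j\le N$. We claim that its output belongs to $\mathcal G_T(\epsilon)$ whenever
$$J(u)+\sum_{j=1}^N\omega(t_j)\int a_j\rho_{t_j}<\epsilon . \tag{7}$$

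Remove the jumps in chronological order. Once the first $j-1$ are removed, the process before $t_j$ is a sampler with a bounded control, so Lemma 2 applies at $t_j$. The evolution after $t_j$ is a Feller kernel, because $u$ is smooth and the $a_i$ are continuous. Removing the $j$-th jump therefore changes the output law arbitrarily little, and it preserves the strict bound on the total cost. This proves the claim.

**Step 2: discretizing the killing.** For $j<N$ put $a_j=\frac TNk(t_j,\cdot)$. The samples that do not jump before time $T$ have law $\nu_N$, the law of $X_T$ under $\exp\big(Z^{u,0}-\sum_{j<N}a_j(X_{t_j})\big)\mathbb P$. By convergence of Riemann sums, $\nu_N\to\nu$ in total variation, and the left side of (7) without its last term tends to $J(u,k)$. Fix any $N$ so large that this quantity is below $\epsilon$.

**Step 3: storing the killed samples far away.** Fix $\eta\in(0,1)$ and write $B_L=B(0,L)$. Choose $L$ so large that:

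- $B_L$ contains the spatial supports of $u$ and $k$;
- $\nu_N(B_L^c)\le\eta$;
- $\omega(T)\log(1/\eta)P_0(B_L^c)$ is less than the unused budget.

For $j<N$ take $R_j=\delta_z$. Since the drift grows at most linearly, Grönwall's inequality shows that a solution of (1) started from $z$ at time $t_j$ satisfies
$$|z|\le C\big(1+|X_t|+\sup_{t'\in[t_j,T]}|B_{t'}-B_{t_j}|\big)\qquad\text{for all }t\in[t_j,T].$$
We can thus choose $z$, and then $L'$, so that for each $j$, with probability at least $1-\eta$, this solution avoids $B_{L+1}$ and ends in $B_{L'}$. On that event it does not jump again before time $T$.

Take $R_N=R$. Choose $a_N\in C_c^\infty$ with $0\le a_N\le\log(1/\eta)$, equal to $0$ on $B_L$ and to $\log(1/\eta)$ on $B_{L'}\setminus B_{L+1}$. Then (7) holds, and the output is within $3\eta$ of $\nu_N+(1-|\nu_N|)R$ in total variation. Letting $\eta\to0$ and then $N\to\infty$ gives $Q\in\mathcal G_T(\epsilon)$.

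**Step 4: convexity.** If $Q_i\ge\nu^{u_i,k_i}$ for $i=1,2$, then $\lambda Q_1+(1-\lambda)Q_2\ge\nu^{u,k}$ for the pair of Lemma 1(b). Taking closures proves (3). $\square$

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $U(\epsilon)=\sup_{J(u)\le\epsilon}\mathbb E_{Q^u}f$. By (3), $U$ is concave on $(0,\infty)$. It is also nondecreasing, so it has a supergradient $\mu\ge0$ at $\epsilon$. For any $u$ and any $\epsilon'>J(u)$,
$$\mathbb E_{Q^u}f\le U(\epsilon')\le U(\epsilon)+\mu(\epsilon'-\epsilon).$$
Letting $\epsilon'\downarrow J(u)$ shows that the dual value at $\mu$ is at most $U(\epsilon)$. The reverse inequality is weak duality.

For the second statement, apply Sion's minimax theorem on $\mathcal W\times\mathcal G_T(\epsilon)$. Both factors are convex and $\mathcal W$ is compact. The objective is jointly continuous, convex in $w$ and affine in $Q$. The closure may then be dropped, because $Q\mapsto\min_w\mathbb E_Qf(w,x)$ is weakly continuous. $\square$

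*Corollary 2.* Let $0\le\kappa<\epsilon/\omega_*$. Take $u=0$ and a rate $k=k(t)$ with $\int k\,dt=\kappa$, concentrated so near a minimizer of $\omega$ that $J(0,k)\le\epsilon$. Then $\nu^{0,k}=e^{-\kappa}P_0$. Sufficiency follows from Theorem 1 and closedness.

For necessity, take $R=\delta_0$. Since $P_0$ has no atoms, $D_{\rm KL}(P_0\|(1-\alpha)P_0+\alpha\delta_0)=-\log(1-\alpha)$. Now apply (2). $\square$

### B.4 Proof of Theorem 2

Let $\mathcal Z$ be the set of all $Z^{u,k}$, which is convex by (6). Since $\omega\equiv1$, we have $J(u,k)=-\mathbb EZ^{u,k}$. By Theorem 1, the killed mass can be placed where $f$ is nearly maximal. Hence the left side of Theorem 2 equals $\bar f-\mu\mathsf v$, where
$$\mathsf v=\inf_{Z\in\mathcal Z}\mathbb E\big[g(X_T)e^Z-Z\big].$$
We show that $\mathsf v=\max\mathcal D_g$. We use the elementary inequality
$$p\,(1+\log y-\log p)\le y\qquad(p,y\ge0), \tag{8}$$
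which is an equality at $p=y$.

**Every admissible pair has $\mathcal D_g\le\mathsf v$.** We must prove $\mathcal D_g(\psi,m)\le\mathbb E[g(X_T)e^{Z^{u,k}}]+J(u,k)$, and we may assume that the left side is finite. By Lemma 1(a), we may take $u,k\in C_c^\infty$. Approximating $g$ from above, boundedly and pointwise, we may take $g$ smooth, positive and constant outside a compact set.

Let $V$ be the Feynman–Kac solution with $V_T=g$. Then $\varphi=\log V$ is a valid test function, and $\mathcal A\varphi=k-u\cdot\nabla\varphi-\frac12|\nabla\varphi|^2$. By (4),
$$\begin{aligned}
\int\psi_T(\log g)\rho_T-\int\psi_0(\log V_0)\rho_0&=\iint\Big[\psi k+(m-\psi u)\cdot\nabla\varphi-\tfrac\psi2|\nabla\varphi|^2\Big]\rho\\
&\le\iint\Big[k+\frac{|m-\psi u|^2}{2\psi}\Big]\rho\\
&\le J(u,k)+\iint\frac{|m|^2}{2\psi(1-\psi)}\rho .
\end{aligned}$$
The last step uses $|m-\psi u|^2\le|m|^2/(1-\psi)+\psi|u|^2$. By (8),
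$$\int\psi_0(1+\log V_0-\log\psi_0)\rho_0\le\int V_0\rho_0=\mathbb E[g(X_T)e^{Z^{u,k}}].$$
Adding the two inequalities proves the claim.

**Some admissible pair has $\mathcal D_g\ge\mathsf v$.** We use two published results.

*Lopsided minimax theorem* (Aubin and Ekeland, 1984, Section 6.2). Let $\mathcal Z$ be convex, and let $\mathcal Y$ be a convex subset of a Hausdorff topological vector space. Let $G:\mathcal Z\times\mathcal Y\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. If $G(Z_0,\cdot)$ has compact superlevel sets for some $Z_0$, then $\inf_{\mathcal Z}\sup_{\mathcal Y}G=\max_{\mathcal Y}\inf_{\mathcal Z}G$.

*Finite-entropy Girsanov theorem* (Föllmer, 1985; Léonard, 2012). Let $\Psi\ge0$ satisfy $\mathbb E\Psi>0$ and $\mathbb E\Psi\log_+\Psi<\infty$, and let $\psi_0(X_0)=\mathbb E[\Psi\mid X_0]$. There is an adapted process $v$ such that $W-\int v\,dt$ is a Brownian motion under $\Psi\mathbb P/\mathbb E\Psi$, and
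$$\mathbb E\Psi\log\Psi=\int\psi_0(\log\psi_0)\rho_0+\tfrac12\mathbb E\Big[\Psi\int_0^T|v_t|^2dt\Big]. \tag{9}$$

Let $\mathcal Y$ be the convex set of $\Psi\in L^1(\mathbb P)$ with $\Psi\ge0$ and $\mathbb E[\Psi(\log_+\Psi+|\log g(X_T)|)]<\infty$. Give it the weak topology, and define
$$G(Z,\Psi)=\mathbb E\big[\Psi(1+Z+\log g(X_T)-\log\Psi)\big]-\mathbb EZ .$$
This is finite, because $Z$ has all exponential moments. It is affine in $Z$ and concave in $\Psi$.

By (8), the integrand is at most $g(X_T)e^Z$. Fatou's lemma therefore shows that the superlevel sets of $G(Z,\cdot)$ among all nonnegative $\Psi\in L^1$ are norm closed. Being convex, they are weakly closed. For $Z=0$ they lie in $\mathcal Y$, and $\mathbb E\Psi\log_+\Psi$ is bounded on each of them. They are thus uniformly integrable and weakly compact.

By (8), $\sup_\Psi G(Z,\Psi)=\mathbb E[g(X_T)e^Z-Z]$. The minimax theorem now provides $\Psi\in\mathcal Y$ with $G(Z,\Psi)\ge\mathsf v$ for every $Z\in\mathcal Z$. Take $v$ as in (9), with $v=0$ if $\Psi=0$. Choose jointly Borel versions of
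$$\psi_t(x)=\mathbb E[\Psi\mid X_t=x],\qquad m_t(x)=\mathbb E[\Psi v_t\mid X_t=x].$$
Then $m\in L^1(\rho)$ and $\mathbb E[\Psi Z^{u,k}]=\iint[u\cdot m-\psi(\frac12|u|^2+k)]\rho$. By Cauchy–Schwarz, $\mathbb E[\Psi|v_t|^2\mid X_t]\ge(|m_t|^2/\psi_t)(X_t)$. Together with (9), this gives, for every $(u,k)$,
$$\mathsf v\le\int\psi_T(\log g)\rho_T+\int\psi_0(1-\log\psi_0)\rho_0+\iint\Big[u\cdot m+(1-\psi)\big(\tfrac12|u|^2+k\big)-\frac{|m|^2}{2\psi}\Big]\rho . \tag{10}$$

Taking $u=0$ and $k=n\mathbf 1_{\psi>1}$ with $n\to\infty$ shows that $\psi\le1$ almost everywhere. The marginals $\psi_t\rho_t$ of $\Psi\mathbb P$ are weakly continuous in $t$, so $\psi_t\le1$ for every $t$. Itô's formula under $\Psi\mathbb P$ gives (4). Hence $(\psi,m)$ is admissible.

Finally, take $k=0$ and $u=-m\mathbf 1_{|m|\le n}/(1-\psi+1/n)$. Then
$$u\cdot m+\tfrac12(1-\psi)|u|^2\le-\frac{|m|^2\mathbf 1_{|m|\le n}}{2(1-\psi+1/n)} .$$
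Let $n\to\infty$ in (10), by monotone convergence. Since $\frac1\psi+\frac1{1-\psi}=\frac1{\psi(1-\psi)}$, we obtain $\mathsf v\le\mathcal D_g(\psi,m)$. $\square$

### B.5 Proof of Theorem 3

**The inclusion $\mathcal B(\epsilon)\subseteq\mathcal G_T(\epsilon)$.** A member of $\mathcal B(\epsilon)$ has the form $e^{-a}P_0+(1-\mathbb E_{P_0}e^{-a})R$, with $a\ge0$ and $\mathbb E_{P_0}a\le\epsilon$. Approximate $a$ in $L^1(P_0)$ by nonnegative functions in $C_c^\infty$ with mean below $\epsilon$. Then apply Lemma 2 with $u=0$ and $\tau=T$.

**The limiting risk.** Put $g=\bar f-f$. Since $P_0$ has full support, the function $c\mapsto\mathbb E_{P_0}\log_+(g/c)$ decreases continuously from $\infty$ to $0$, and strictly while it is positive. So $c$ exists and is unique. Take $h=\min\{1,c/g\}$ and place the remaining mass where $g$ is nearly zero. This gives
$$\inf_{Q\in\mathcal B(\epsilon)}\mathbb E_Qg\le\mathbb E_{P_0}\min\{g,c\}. \tag{11}$$

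For the converse, let $J(u)\le\epsilon$, $Z=Z^{u,0}$ and $\eta>0$. Put $g_\eta=g+\eta$ and $\Psi=\min\{1,g_\eta(X_0)/c\}$. Since $\Psi$ depends only on $X_0$ and is at most one,
$$\mathbb E[\Psi Z]=-\tfrac12\mathbb E\Big[\Psi\int_0^T|u|^2dt\Big]\ge-\epsilon .$$
Applying (8) with $y=g_\eta(X_T)e^Z/c$ yields
$$\mathbb E_{Q^u}g_\eta\ge c\,\mathbb E\Big[\Psi\Big(1+\log\frac{g_\eta(X_T)}{c\Psi}\Big)\Big]-c\epsilon .$$
The right side does not depend on $u$. Its integrand is a bounded continuous function of $(X_0,X_T)$, and $X_0-X_T\sim\mathcal N(0,TI)$. As $T\to0$, it therefore tends to
$$\mathbb E_{P_0}\min\{g_\eta,c\}+c\big(\mathbb E_{P_0}\log_+(g_\eta/c)-\epsilon\big).$$
As $\eta\to0$, this tends to $\mathbb E_{P_0}\min\{g,c\}$. Together with (11) and the inclusion above, this proves the formula. It also shows that the limiting risk equals $\sup_{Q\in\mathcal B(\epsilon)}\mathbb E_Qf$.

**The limiting set.** The functions $h$ allowed in the definition of $\mathcal B(\epsilon)$ form a convex bounded subset of $L^2(P_0)$. This subset is closed by Fatou's lemma, hence weakly compact. It follows that $\mathcal B(\epsilon)$ is convex and weakly closed. If some $Q\in\bigcap_T\mathcal G_T(\epsilon)$ lay outside it, the Hahn–Banach theorem would give a bounded continuous $f$ with $\mathbb E_Qf>\sup_{Q'\in\mathcal B(\epsilon)}\mathbb E_{Q'}f$. This contradicts the value of the limiting risk. $\square$

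### B.6 Proof of Theorem 4

**Part (a).** Constants depend only on $P_0$ and $I$. First let $u\in C_c^\infty((0,T)\times\mathbb R)$ with $J(u)\le\epsilon$, and let $q(t,x)$ be the smooth density of the sampler. Put
$$n=1+q,\qquad\ell=\log n,\qquad v=(b+u)\,q/n-\tfrac12\partial_x\ell .$$
The Fokker–Planck equation becomes $\partial_tn+\partial_x(nv)=0$. Note that $\ell\ge0$ and $\int\ell\,dx\le1$.

*Energy estimate.* For a smooth cutoff $0\le\chi\le1$ with compact support,
$$\frac d{dt}\int\chi^2\ell=\int v\,(2\chi\chi'-\chi^2\partial_x\ell)\ge\frac14\int\chi^2(\partial_x\ell)^2-C\int_{{\rm supp}\,\chi}\big(1+(b+u)^2\big).$$
On compact sets, $\rho$ is bounded below and $b$ is bounded, uniformly in $T\le\frac12$. Integrating in time gives, for every compact $K$,
$$\int_0^T\!\!\int_K\big(v^2+(\partial_x\ell)^2\big)\le C_K(1+\epsilon). \tag{12}$$

*Interaction estimate.* Let $F(t,x)=\int_{-\infty}^x(q(t,y)-q(0,y))\,dy$. Then $\partial_tF=-nv$ and $|\partial_xF|\le n+C$. Fix a cutoff $\chi$ equal to one on $I$, with support $K$. Put
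$$M=T^{-1/4},\qquad\zeta(y)=\frac{y^2}{y^2+T^{1/2}},\qquad\gamma(n)=\log\Big(1+\frac Mn\Big).$$
These functions satisfy
$$0\le\zeta\le1,\quad|\zeta'|\le T^{-1/4},\quad0\le n\gamma\le M,\quad|n\gamma'|=\frac M{n+M},\quad0\le n^2\gamma''\le1 .$$
Let $\Gamma(t)=\int\chi\,\zeta(F)\,\gamma(n)\,dx$. Differentiating and integrating by parts,
$$\begin{aligned}
\Gamma'(t)&=\int v\Big[\chi\zeta'(F)\big(n\gamma'\,\partial_xF-n\gamma\big)+\chi'\zeta(F)\,n\gamma'+\chi\zeta(F)\,n^2\gamma''\,\partial_x\ell\Big]\\
&\le\int_K\big(CT^{-1/2}|v|+|v|\,|\partial_x\ell|\big).
\end{aligned}$$
Since $\Gamma(0)=0$, Cauchy–Schwarz and (12) give $\Gamma(T)\le C(1+\epsilon)$. On the other hand, $\gamma(n)\ge\log M-\ell$, so
$$\Gamma(T)\ge\tfrac14\log(1/T)\int\chi\,\zeta(F(T,x))\,dx-1 .$$

The function $F(T,\cdot)$ differs from $F_{Q^u}-F_{P_0}$ by at most $C\sqrt T$, because $P_0$ has a bounded density. Replacing one by the other changes the last integral by at most $CT^{1/4}$. Therefore
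$$\int_I\zeta(F_{Q^u}-F_{P_0})\,dx\le\frac{C(1+\epsilon)}{\log(1/T)} .$$
Weak convergence implies convergence of distribution functions almost everywhere. By Lemma 1(a), the inequality thus extends to all of $\mathcal G_T(\epsilon)$. Since $\zeta(y)\ge\frac12$ for $|y|\ge T^{1/4}$, part (a) follows.

**Part (b).** Fix an integer $N$ and let $T$ be small. Put $V=1/(NT)$ and $D=2\log(1/T)$. For $0\le i<N$, define the moving barrier
$$u_i(t,x)=(2V-b(t,x))\,\mathbf 1\{-D/V\le x-i/N-Vt\le0\}.$$
Its width $D/V$ tends to zero with $T$, and $0\le u_i\le3V$ for small $T$. Hence
$$J(u_i)\le\epsilon_T:=\frac{C_0\log(1/T)}N,\qquad C_0=\frac9{\sqrt{2\pi\sigma^2}} .$$

Consider a sample of (1) with control $u_i$ and $X_0\ge i/N$. Put $Y_t=V(i/N+Vt-X_t)$. Then $Y_0\le0$, and $dY=-V^2dt-V\,dB$ while $Y\in[0,D]$. Let $\phi(y)=(e^y-1-y-y^2/2)\mathbf 1_{y>0}$, a $C^2$ function. The drift of $\phi(Y)$ vanishes for $Y<0$, and on $[0,D]$ it equals
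$$V^2\big(Y-\tfrac12(e^Y-1)\big)\le V^2 .$$
So $Y$ reaches $D$ by time $T$ with probability at most $V^2T/\phi(D)=O(T)$. Otherwise $X_T\ge(i+1)/N-D/V$.

The density of $P_0$ is bounded below on $[0,1]$. Hence, uniformly for $x$ in the middle third of $[i/N,(i+1)/N]$,
$$F_{Q^{u_i}}(x)\le F_{P_0}(i/N)+o(1)\le F_{P_0}(x)-c_0/N+o(1),$$
where $c_0=c_0(P_0)>0$. Moreover, $F_{Q^{u_j}}\le F_{P_0}$ everywhere for every $j$. Indeed, $u_j\ge0$ and $b$ is Lipschitz, so the controlled path stays above the uncontrolled path with the same starting point and noise.

Consequently, for small $T$, the mixture $\bar Q=\frac1N\sum_iQ^{u_i}$ satisfies $F_{P_0}-F_{\bar Q}\ge c_0/N^2-o(1)\ge T^{1/4}$ on a subset of $[0,1]$ of measure $\frac13$. If $\mathcal G_T(\epsilon_T)$ were convex, it would contain $\bar Q$. Part (a) with $I=[0,1]$ would then give
$$\frac13\le\frac C{\log(1/T)}+\frac{CC_0}N .$$
For $N>6CC_0$, this fails for every sufficiently small $T$. $\square$
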